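# Borwein's Norm Duality Theorem, Incomplete Range Spaces and Separable Quotients

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Borwein's norm duality theorem, the inner norm of a closed sublinear mapping from a normed space $X$ to a Banach space $Y$ equals the outer norm of its adjoints. We study when this equality, required of all closed sublinear mappings, forces $Y$ to be complete. It does so whenever $X$ has an infinite-dimensional separable quotient. In general it does not: we prove the theorem for a suitable infinite-dimensional inner product space $X$ and an incomplete $Y$. Under the continuum hypothesis, we construct a single incomplete $Y$ for which the theorem holds for a Banach space $X$ if and only if $X$ has no infinite-dimensional separable quotient. Without that hypothesis, we show that $Y$ must be barrelled whenever $X$ is an infinite-dimensional Banach space.

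**Key words:** convex process, sublinear mapping, norm duality, separable quotient, continuum hypothesis.

**AMS 2020 Subject Classification:** 49J53, 47H04, 46B26, 03E50.

The duality between inner and outer norms of sublinear mappings is due to Borwein [4, 5], following Robinson's work on normed convex processes [11]. One half of it holds in all normed spaces. The other half was proved by Aragón Artacho [1] for closed mappings from a normed space $X$ to a Banach space $Y$, and an example in [1] shows that it fails for $X=c_0$ and $Y=c_{00}$. The underlying open mapping theorem also has versions with convex series conditions on the graph (see [15, Chapter 1]), but these retain some form of completeness. To our knowledge, no pair with $X$ infinite-dimensional and $Y$ incomplete was known to satisfy the theorem for all closed sublinear mappings. In this note we extend the theorem to certain such pairs. Under the continuum hypothesis (CH), we also determine exactly which Banach spaces $X$ admit such an extension.

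The answer involves quotients. We say that $X$ *has a separable quotient* if $X/M$ is separable and infinite-dimensional for some closed subspace $M$. Infinite-dimensional separable, reflexive and dual Banach spaces all have this property [3, 9], and Saxon and Wilansky [14] characterized it for Banach spaces through their dense subspaces. A recent preprint of OpenAI [10] (see also [2]) constructs, under CH, an infinite-dimensional Banach space without it. We rely on that construction only in Corollary 6.

All spaces are real. We write $\mathbb B$ for the closed unit ball of any normed space and $\hat X$ for the completion of $X$. A mapping $F:X\rightrightarrows Y$ is *sublinear* if its graph $\operatorname{gph}F$ is a convex cone containing the origin. It is *closed* if the graph is closed in $X\times Y$. Its *outer* and *inner norms* are
$$\|F\|^+=\sup_{x\in\mathbb B}\ \sup_{y\in F(x)}\|y\|,\qquad \|F\|^-=\sup_{x\in\mathbb B}\ \inf_{y\in F(x)}\|y\|,$$
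where $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. The *upper adjoint* $F^{*+}:Y^*\rightrightarrows X^*$ is given by
$$x^*\in F^{*+}(y^*)\iff x^*(x)\le y^*(y)\quad\text{for all }(x,y)\in\operatorname{gph}F,$$
and the *lower adjoint* by $\operatorname{gph}F^{*-}=-\operatorname{gph}F^{*+}$. According to [1, Theorem 1], every sublinear $F$ satisfies
$$\|F\|^+=\|F^{*-}\|^-=\|F^{*+}\|^-,\tag{1}$$
and, if $F$ is closed and $Y$ is complete, also
$$\|F\|^-=\|F^{*-}\|^+=\|F^{*+}\|^+.\tag{2}$$

We call a pair of normed spaces $(X,Y)$ a *duality pair* if (2) holds for every closed sublinear $F:X\rightrightarrows Y$. Recall that a normed space is *barrelled* if every pointwise bounded subset of its dual is norm bounded. Our result is the following; only part (c) uses an axiom beyond ZFC.

**Theorem 1 (Duality Pairs).** *Let $E$ be an infinite-dimensional separable Banach space.*

(a) *If a normed space $X$ has a separable quotient and $Y$ is any normed space, then $(X,Y)$ is a duality pair if and only if $Y$ is complete.*

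(b) *There are an infinite-dimensional inner product space $X$ and a proper dense subspace $Y$ of $E$ such that $(X,Y)$ is a duality pair.*

(c) *Assume CH. There is a proper dense subspace $Y$ of $E$ such that, for every Banach space $X$,*
$$(X,Y)\text{ is a duality pair}\iff X\text{ has no separable quotient}.$$

(d) *If $X$ is an infinite-dimensional Banach space and $(X,Y)$ is a duality pair, then $Y$ is barrelled.*

Besides the basic principles of functional analysis, the proof uses two classical theorems, both only for (d). The first is from [12]. For the second, see [6] and [3, Proposition 16].

**Theorem 2 (Rosenthal).** *In a Banach space containing no isomorphic copy of $\ell_1$, every bounded sequence has a weakly Cauchy subsequence.*

**Theorem 3 (Hagler–Johnson).** *If the dual of a Banach space $X$ contains an unconditional basic sequence, in particular if it contains a copy of $\ell_1$, then $X$ has a separable quotient.*

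We also need a criterion stated in [10, Section 2], which rests on the method of Johnson and Rosenthal [7]. We include a proof.

**Lemma 4 (Evaluation Criterion).** *Let $X$ be a Banach space and $S\subset X^*$ an infinite-dimensional subspace. If $X$ is separable for the seminorm $p_S(x)=\sup_{h\in S\cap\mathbb B}h(x)$, then $X$ has a separable quotient.*

*Proof.* Let $(u_n)$ be $p_S$-dense in $X$. Choose inductively nonzero $h_n\in S$ and finite-dimensional subspaces $X_1\subset X_2\subset\cdots$ of $X$ such that $u_n\in X_n$, $h_{n+1}$ vanishes on $X_n$, and
$$\|h\|\le2\|h|_{X_n}\|\quad\text{for all }h\in S_n:=\operatorname{span}\{h_1,\dots,h_n\}.$$
The $h_n$ are linearly independent. Replacing $S$ by their span only decreases $p_S$, so we may assume that they span $S$. If $h=h'+h''$ with $h'\in S_n$ and $h''\in\operatorname{span}\{h_i\mid i>n\}$, then $h=h'$ on $X_n$. Hence $\|h'\|\le2\|h\|$ and $\|h''\|\le3\|h\|$.

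Given $x\in X$ and $\varepsilon>0$, pick $n$ with $p_S(x-u_n)\le\varepsilon$. The functional $h|_{X_n}\mapsto h(x)$, for $h\in S_n$, has norm at most $2p_S(x)$. By the Hahn–Banach theorem it is evaluation at some $a\in X_n$ with $\|a\|\le2p_S(x)$. For $h\in S\cap\mathbb B$ we get $h(x-a)=h''(x-u_n)\le3\varepsilon$, so $p_S(x-a)\le3\varepsilon$.

Iterating, we find $a_j\in\bigcup_nX_n$ with $p_S(x-a_1-\dots-a_j)\le2^{-j}$ and $\|a_{j+1}\|\le2^{1-j}$. Thus $x-\sum_ja_j$ lies in $M:=\bigcap_n\ker h_n$, and $X=M+\operatorname{cl}\bigcup_nX_n$. So $X/M$ is separable. It is infinite-dimensional because the $h_n$ are independent. $\square$

**Proof of Theorem 1.** The two adjoints always have the same outer norm, so we work with $F^{*+}$.

STEP 1. We begin with two facts that are essentially contained in [4] and [1]. First, for any sublinear $F$ and $r>0$,
$$\|F^{*+}\|^+\le r\iff\mathbb B\subset\operatorname{cl}F^{-1}(r\mathbb B).\tag{3}$$
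Every $x^*\in F^{*+}(\mathbb B)$ is at most $r$ on $F^{-1}(r\mathbb B)$, which gives the implication from right to left. Conversely, let $x\in\mathbb B\setminus\operatorname{cl}F^{-1}(r\mathbb B)$. For some $\varepsilon>0$, the cone $\operatorname{gph}F$ misses $(x+\varepsilon\mathbb B)\times r\mathbb B$. Separation gives $(x^*,y^*)\ne0$ with $x^*\in F^{*+}(y^*)$ and
$$x^*(x)-\varepsilon\|x^*\|-r\|y^*\|\ge0.$$
Then $x^*\neq0$ and $\|x^*\|>r\|y^*\|$, so $\|F^{*+}\|^+>r$. This proves (3), and in particular $\|F^{*+}\|^+\le\|F\|^-$.

Second, (2) holds whenever $\|F\|^-$ is finite. Indeed, let $\|F\|^-<c$, $\|F^{*+}\|^+<r$, $x\in\mathbb B$ and $\varepsilon>0$. By (3) there is $x'\in F^{-1}(r\mathbb B)$ with $\|x-x'\|\le\varepsilon$. Then $F(x)\supset F(x')+F(x-x')$ contains a point of norm at most $r+c\varepsilon$, and so $\|F\|^-\le r$.

Consequently, *(2) fails if and only if $\|F^{*+}\|^+<\infty=\|F\|^-$.*

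STEP 2. We prove (a). Sufficiency is [1, Theorem 1], and it also follows from Step 3. For necessity, let $q:X\to Z$ be a quotient map onto an infinite-dimensional separable normed space, and suppose that $\hat y\in\hat Y\setminus Y$.

Finite-dimensional subspaces of $Z$ are nowhere dense, so there are linearly independent $z_0,z_1,\dots$ with $\{z_n\mid n\ge1\}$ dense in $Z$. For $n\ge1$ take $g_n\in Z^*$ with $g_n(z_0)=1$ and $g_n(z_i)=0$ for $1\le i\le n$. Approximating $\hat y$ fast enough, write $\hat y=\sum_ny_n$ with $y_n\in Y$ and $\sum_n\|g_n\|\|y_n\|<\infty$. Define
$$Tx=\sum_ng_n(qx)\,y_n\in\hat Y,\qquad F(x)=\{Tx\}\cap Y.$$
The operator $T$ is bounded, so $\operatorname{gph}F$ is a closed subspace of $X\times Y$. The domain of $F$ contains $q^{-1}\{z_n\mid n\ge1\}$, which is dense because $q$ is open. Hence $\|F^{*+}\|^+\le\|T\|$ by (3). But $F$ is empty on $q^{-1}(z_0)$, so $\|F\|^-=\infty$.

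STEP 3. We now derive a criterion used for both (b) and (c). Let $X\ne\{0\}$, the zero space being trivial, and let $F:X\rightrightarrows Y$ be closed and sublinear with $\|F^{*+}\|^+<r<\infty$. Put
$$C=\operatorname{gph}F\cap(\mathbb B\times r\mathbb B).$$
Define operators $Q:\ell_1(C)\to\hat X$ and $J:\ell_1(C)\to\hat Y$ on the unit vectors by $Qe_{(x,y)}=x$ and $Je_{(x,y)}=y$. Then $\|Q\|\le1$ and $\|J\|\le r$.

By (3), the projection of $C$ to $X$ is dense in $\mathbb B$. By successive approximation, every point in the unit ball of $\hat X$ is a sum $\sum_{n\ge0}2^{-n}x_n$ with $x_n$ in this projection. Hence
$$\text{every }x\in\hat X\text{ equals }Qt\text{ for some }t\ge0\text{ with }\|t\|\le2\|x\|.\tag{4}$$
In particular, every bounded operator on $\ell_1(C)$ that vanishes on $\ker Q$ factors boundedly through $Q$.

Fix $\bar x$ in the unit ball of $X$, and consider the nonempty closed bounded convex set
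$$P=\{t\in\ell_1(C)\mid t\ge0,\ \|t\|\le5,\ Qt=\bar x\}.$$
We claim that
$$\mathbb B\cap\ker Q\subset P-P.\tag{5}$$
Split $s\in\mathbb B\cap\ker Q$ into positive and negative parts, $s=s^+-s^-$. By (4) there is $u\ge0$ with $\|u\|\le4$ and $Qu=\bar x-Qs^+=\bar x-Qs^-$. Both $s^++u$ and $s^-+u$ lie in $P$, proving (5).

The set $\{\bar x\}\times\operatorname{cl}JP$ lies in the closure of $\operatorname{gph}F$ in $\hat X\times\hat Y$. As $F$ is closed, any point of $Y\cap\operatorname{cl}JP$ belongs to $F(\bar x)\cap5r\mathbb B$. By Step 1, it follows that $F$ satisfies (2) provided that, for each $\bar x$,
$$Y\cap\operatorname{cl}JP\ne\emptyset.\tag{6}$$

STEP 4. We construct the spaces in (b). The recursion is of Bernstein type and uses power series curves, as in Klee [8]. Let $(v_n)_{n\ge0}$ be a bounded sequence in $E$ with infinite-dimensional span, and let $U\subset E$ be a subspace of algebraic dimension at most $\kappa$, where $\kappa$ is infinite. Then
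$$\sum_n\lambda^nv_n\in U\quad\text{for at most }\kappa\text{ values of }\lambda\in(0,1).\tag{7}$$
Indeed, $U$ is a union of at most $\kappa$ finite-dimensional subspaces. Each is annihilated by some $f\in E^*$ that does not annihilate all the $v_n$, and the nonzero analytic function $\sum_n\lambda^nf(v_n)$ has at most countably many zeros.

Let $\mathfrak c$ be the cardinality of the continuum, viewed as an initial ordinal, and let $H=\ell_2(\mathfrak c)$. For a bounded operator $T:H\to E$, the set $I(T)=\{\xi<\mathfrak c\mid Te_\xi\ne0\}$ is countable, since countably many functionals separate the points of $E$. There are therefore only $\mathfrak c$ such operators.

Let $(T_\alpha,N_\alpha)_{\alpha<\mathfrak c}$ list all pairs consisting of a bounded operator $H\to E$ of infinite rank and a finite-dimensional subspace of $E$, each pair occurring $\mathfrak c$ times. Let $(K_\alpha)_{\alpha<\mathfrak c}$ list the closed convex subsets of $E$ with infinite-dimensional span. Define recursively
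$$A_\alpha=\{\alpha\}\cup\bigcup\{A_\xi\mid\xi\in I(T_\alpha),\ \xi<\alpha\}.$$
By induction, $A_\alpha$ is countable, its largest element is $\alpha$, and
$$\gamma\in A_\alpha\implies\{\xi\in I(T_\gamma)\mid\xi<\gamma\}\subset A_\alpha.\tag{8}$$

Fix $\hat y\in E\setminus\{0\}$. Suppose that $x_\beta\in H$ and $y_\beta\in E$ have been chosen for $\beta<\alpha$. Let $U_\alpha$ be the span of
$$\hat y,\quad y_\beta,\quad N_\gamma,\quad T_\gamma e_\xi,\quad T_\gamma x_\beta\qquad(\beta<\alpha,\ \gamma\le\alpha,\ \xi\in I(T_\gamma)).$$
Its dimension is at most $\kappa=|\alpha|+\aleph_0<\mathfrak c$. Choose $x_\alpha\in H$ with support exactly $A_\alpha$ such that
$$T_\gamma x_\alpha\notin U_\alpha\quad\text{whenever }\gamma\le\alpha\text{ and }\{T_\gamma e_\xi\mid\xi\in A_\alpha\}\text{ has infinite-dimensional span}.\tag{9}$$
The condition is vacuous if $A_\alpha$ is finite. Otherwise enumerate $A_\alpha$ without repetition as $(\xi_n)_{n\ge0}$ and take $x_\alpha=\sum_n\lambda^ne_{\xi_n}$. By (7), at most $\kappa$ values of $\lambda\in(0,1)$ are excluded.

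Next choose
$$y_\alpha\in K_\alpha\setminus\big(U_\alpha+\operatorname{span}\{T_\gamma x_\alpha\mid\gamma\le\alpha\}\big).\tag{10}$$
This is also possible by (7). The convex set $K_\alpha$ contains a bounded sequence $(v_n)$ with infinite-dimensional span, and, being closed, it contains every point $(1-\lambda)\sum_n\lambda^nv_n$.

Set $X=\operatorname{span}\{x_\alpha\mid\alpha<\mathfrak c\}$ and $Y=\operatorname{span}\{y_\alpha\mid\alpha<\mathfrak c\}$. The supports of the $x_\alpha$ have distinct maxima, so $X$ is infinite-dimensional. The space $Y$ meets every ball of $E$, and $\hat y\notin Y$ by (10). Thus $Y$ is dense and proper.

STEP 5. We show that this $(X,Y)$ is a duality pair. The main point is the following claim: *if $T:H\to E$ is bounded and of infinite rank, and $N\subset E$ is a finite-dimensional subspace, then $\{x\in X\mid Tx\in Y+N\}$ is not dense in $X$.*

Since $\mathfrak c$ has uncountable cofinality, $(T,N)=(T_\gamma,N_\gamma)$ for some $\gamma$ exceeding all members of $I(T)$. The $\gamma$-th coordinate of $x_\gamma$ is nonzero, so it suffices to show that this coordinate vanishes on the set in the claim. Suppose that a finite sum $x=\sum c_\beta x_\beta$ has $x(\gamma)\ne0$, and that $Tx-\sum d_\beta y_\beta\in N$ for another finite sum.

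Let $B$ consist of those $\beta\ge\gamma$ for which $c_\beta\ne0$ and $\{Te_\xi\mid\xi\in A_\beta\}$ has infinite-dimensional span. Since $x(\gamma)\neq0$, some $\beta$ has $c_\beta\ne0$ and $\gamma\in A_\beta$. By (8), $I(T)\subset A_\beta$, so $\beta\in B$ and $B\neq\emptyset$.

If $c_\beta\ne0$ and $\beta\notin B$, then $Tx_\beta\in U_\gamma$: either $\beta<\gamma$, or $Tx_\beta$ is a finite combination of the vectors $Te_\xi$. Hence
$$\sum_{\beta\in B}c_\beta Tx_\beta-\sum_{\beta\ge\gamma}d_\beta y_\beta\in U_\gamma.$$
Let $\alpha\geq\gamma$ be the largest index occurring here with a nonzero coefficient. If $d_\alpha\ne0$, this contradicts (10). Otherwise $\alpha\in B$ and $Tx_\alpha\in U_\alpha$, contradicting (9). The claim follows.

Now take $F$ and $\bar x$ as in Step 3, with $\hat X\subset H$ and $\hat Y=E$. If $\operatorname{cl}JP$ has infinite-dimensional span, then it is some $K_\alpha$, and (6) holds.

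Otherwise $N=J(\ker Q)$ is finite-dimensional by (5). Let $\pi$ be a bounded projection in $E$ with kernel $N$. Then $\pi J=TQ$ for a bounded $T:\hat X\to E$, which we extend to $H$ by zero on $\hat X^\perp$. For $(x,y)\in C$ we have $Tx=\pi y\in Y+N$, and these points $x$ span a dense subspace of $X$. By the claim, $T$ has finite rank, and hence so does $J$. The range of $J$ is then spanned by vectors $Je_{(x,y)}=y\in Y$. So $JP\subset Y$, and (6) holds again. This proves (b).

STEP 6. We construct the space in (c) by a category argument modelled on the construction of a Luzin set.

A *disc* is a nonempty closed bounded symmetric convex set $D\subset E$. Its span $E_D$ is a Banach space under the Minkowski functional $\|\cdot\|_D$, and the inclusion $E_D\to E$ is continuous. Moreover, $D+N$ is closed for every finite-dimensional subspace $N$.

Consider pairs $(L,\Omega)$, where $L:\ell_1\to E$ is a bounded operator and $\Omega\subset\ell_1$ is nonempty, closed, bounded and convex. Such a pair is *admissible* for a subspace $V\subset E$ if $Le_n\in V$ for all $n$ and, for some finite-dimensional subspace $N\subset V$,
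$$L(\ell_1)\subset E_\Delta+N,\qquad\text{where }\Delta=\operatorname{cl}(L\Omega-L\Omega).\tag{11}$$
We will find a proper dense subspace $Y\subset E$ with two properties:

(A) for every disc $D$, the space $Y\cap E_D$ is separable for $\|\cdot\|_D$;

(B) $Y\cap L\Omega\ne\emptyset$ for every pair $(L,\Omega)$ admissible for $Y$.

We first prove the following: *if $V$ has countable dimension, $(L,\Omega)$ is admissible for $V$, and $D$ is a disc, then for all $t$ in a residual subset of $\Omega$ the space $V\cap E_D$ is $\|\cdot\|_D$-dense in $(V+\mathbb RLt)\cap E_D$.*

Write $V$ as an increasing union of finite-dimensional subspaces $V_k$. The sets $\Omega_k=\{t\in\Omega\mid Lt\in kD+V_k\}$ are closed. For $t$ outside their union we have $Lt\notin E_D+V$, and so $(V+\mathbb RLt)\cap E_D=V\cap E_D$. This settles the case in which every $\Omega_k$ is nowhere dense in $\Omega$.

In the remaining case, since $\Omega$ is bounded and convex, some $\Omega_k$ contains $(1-\varepsilon)t_0+\varepsilon\Omega$ with $t_0\in\Omega$ and $\varepsilon>0$. Taking differences and closures gives $\varepsilon\Delta\subset2kD+V_k$. By (11), $L$ maps into a space $W=E_D\oplus N'$, where $N'\subset V$ is finite-dimensional. Give $W$ the sum norm. By the closed graph theorem, $L:\ell_1\to W$ is continuous.

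Let $t\in\Omega$ be arbitrary and let $w=v+\lambda Lt\in E_D$ with $v\in V$. Then $v\in W$. If $t^n$ denotes the truncation of $t$ to its first $n$ coordinates, the vectors $v+\lambda Lt^n\in V\cap W$ converge to $w$ in $W$. Their $E_D$-components belong to $V\cap E_D$ and converge to $w$ in $\|\cdot\|_D$. This proves the assertion.

By CH we can list all discs as $(D_\alpha)_{\alpha<\omega_1}$ and all pairs as $(L_\alpha,\Omega_\alpha)_{\alpha<\omega_1}$, each pair occurring uncountably often. Start with a dense subspace $Y_0\subset E$ of countable dimension, and arrange that $D_0$ is a segment $[-\hat y,\hat y]$ with $\hat y\notin Y_0$. At limit ordinals take unions.

If $(L_\alpha,\Omega_\alpha)$ is not admissible for $Y_\alpha$, put $Y_{\alpha+1}=Y_\alpha$. If it is, Baire's theorem gives a single $t\in\Omega_\alpha$ satisfying the assertion above for $V=Y_\alpha$ and all $D_\gamma$ with $\gamma\le\alpha$. Put $Y_{\alpha+1}=Y_\alpha+\mathbb RL_\alpha t$. Each $Y_\alpha$ has countable dimension.

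Let $Y=\bigcup_{\alpha<\omega_1}Y_\alpha$. By transfinite induction, $Y_\gamma\cap E_{D_\gamma}$ is $\|\cdot\|_{D_\gamma}$-dense in $Y_\alpha\cap E_{D_\gamma}$ for all $\alpha\ge\gamma$, and therefore in $Y\cap E_{D_\gamma}$. This gives (A), and for $\gamma=0$ it gives $\hat y\notin Y$. A pair admissible for $Y$ is admissible for $Y_\alpha$ for all large $\alpha$, which gives (B).

STEP 7. We complete the proof of (c). If $X$ has a separable quotient, then $(X,Y)$ is not a duality pair, by (a). So let $X$ be a Banach space without a separable quotient, and take $F$ and $\bar x$ as in Step 3.

Let $R$ be the projection of $C$ to $Y$, let $D$ be the closed convex hull of $R\cup(-R)$ in $E$, and put $\Delta=\operatorname{cl}(JP-JP)$. For $f\in E^*$ set
$$a(f)=\sup_{y\in\Delta}f(y),\qquad b(f)=\sup_{y\in D}f(y)=\sup_{y\in R}|f(y)|=\|f\circ J\|.$$
We claim that there are a finite set $R_0\subset R$ and $c>0$ such that
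$$b(f)\le c\,a(f)\quad\text{for all }f\in E^*\text{ vanishing on }R_0.\tag{12}$$

If not, we can choose inductively $f_n\in E^*$ and $y_n\in R$, for $n\ge1$, with
$$b(f_n)=1,\qquad a(f_n)\le9^{-n},\qquad f_n(y_i)=0\ \ (i<n),\qquad|f_n(y_n)|\ge\tfrac12.$$
By (5), the restriction of $f_n\circ J$ to $\ker Q$ has norm at most $9^{-n}$. Extend it to $\varphi_n\in\ell_1(C)^*$ with the same norm. By (4) there is $g_n\in X^*$ such that
$$f_n\circ J-\varphi_n=g_n\circ Q.\tag{13}$$

Consider finite sums $f=\sum\lambda_nf_n$ and $g=\sum\lambda_ng_n$. Evaluating $f$ at $y_n$ gives
$$|\lambda_n|\le2\Big(b(f)+\sum_{i<n}|\lambda_i|\Big),$$
so $|\lambda_n|\le2\cdot3^{n-1}b(f)$ by induction. Hence $\|\sum\lambda_n\varphi_n\|\le b(f)/3$, and (13) yields $b(f)\le\|g\|+b(f)/3$. Thus
$$b(f)\le\tfrac32\|g\|\qquad\text{and}\qquad|\lambda_n|\le3^n\|g\|.$$
In particular, $S=\operatorname{span}\{g_n\mid n\geq1\}$ is infinite-dimensional. Using (13) again, we obtain
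$$p_S(Qt)\le\tfrac32\|Jt\|_D+\sum_n3^n|\varphi_n(t)|\quad\text{for all }t\in\ell_1(C).\tag{14}$$

The operator $J$ maps $\mathbb B$ into $D$, so it is bounded as a map into $E_D$. Its range lies in the $\|\cdot\|_D$-closure of $Y\cap E_D$, which is separable by (A). Therefore the linear map
$$t\mapsto\big(Jt,(3^n\varphi_n(t))_n\big)\in E_D\times\ell_1$$
has separable range. Since $Q$ is onto, (14) shows that $X$ is $p_S$-separable. By Lemma 4, $X$ has a separable quotient. This contradiction proves (12).

Put $N=\operatorname{span}R_0\subset Y$. A functional strictly separating a point of $D$ from the closed convex set $c\Delta+N$ would violate (12). Hence $D\subset c\Delta+N$, and so
$$J(\ell_1(C))\subset E_\Delta+N.$$
Choose a countable subset of $P$ whose image is dense in $JP$, and a countably infinite set $C_0\subset C$ containing the supports of its elements. Let $L$ be the restriction of $J$ to $\ell_1(C_0)\cong\ell_1$, and let $\Omega=P\cap\ell_1(C_0)$. Then $\operatorname{cl}(L\Omega-L\Omega)=\Delta$, so $(L,\Omega)$ is admissible for $Y$. Property (B) gives (6), and (c) is proved.

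STEP 8. It remains to prove (d). Let $X$ be an infinite-dimensional Banach space and suppose that $Y$ is not barrelled. Then $Y$ is incomplete, so by (a) we may assume that $X$ has no separable quotient.

By Theorem 3, $X^*$ contains no copy of $\ell_1$. Nor is $X^*$ reflexive, since otherwise its separable subspaces would have separable duals and Lemma 4 would apply. By the Eberlein–Šmulian theorem and Theorem 2, $X^*$ contains a weakly Cauchy sequence that is not weakly convergent. Subtracting its weak\* limit, passing to a subsequence and rescaling, we obtain a bounded weak\* null sequence $(g_n)$ and a norm-one $x^{**}\in X^{**}$ with $x^{**}(g_n)\ge1$ for all $n$. Therefore
$$\Big\|\sum_na_ng_n\Big\|\ge\|a\|_1\quad\text{for every nonnegative }a\in\ell_1.\tag{15}$$

Consider the closed sublinear mapping $G:c_0\rightrightarrows X$ given by
$$G(z)=\{x\in X\mid g_n(x)\ge z_n\text{ for all }n\}.$$
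Let $a\in G^{*+}(x^*)$. Testing on the pairs $(-e_n,0)$ gives $a\ge0$, and testing on the pairs $((g_n(x))_n,x)$ gives $x^*=\sum a_ng_n$. By (15), $\|G^{*+}\|^+\le1$. As $X$ is complete, (2) gives $\|G\|^-\le1$.

It follows that there is $\bar x\in X$ with $g_n(\bar x)\ge1/n$ for all $n$. It also follows that
$$X_0=\{x\in X\mid g_n(x)\le0\text{ for all large }n\}$$
is dense in $X$. Indeed, for $x\in X$ the sequences $z^m=(0,\dots,0,g_{m+1}(x),g_{m+2}(x),\dots)$ tend to zero in $c_0$. So there are $u_m\in G(z^m)$ with $u_m\to0$, and $x-u_m\in X_0$.

Since $Y$ is not barrelled, there is a symmetric convex set $A\subset Y^*$ that is pointwise bounded but not norm bounded. We construct $y_n\in Y$ and $f_n\in n^{-2}A$ with $\|y_n\|\le2^{-n}$ and $f_n(y_m)=\delta_{nm}$. Given the first $n-1$ pairs, consider the projection $\pi y=y-\sum_{i<n}f_i(y)y_i$. As $f$ ranges over $A$, the functionals
$$f\circ\pi=f-\sum_{i<n}f(y_i)f_i$$
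form an unbounded subset of $cA$, for some $c>0$. Choose $f_n=(cn^2)^{-1}f\circ\pi$ with $f\in A$ and $\|f_n\|>2^n\|\pi\|$. Then choose $y$ with $f_n(y)=1$ and $\|\pi\|\|y\|\le2^{-n}$, and set $y_n=\pi y$.

Finally, define the closed sublinear mapping
$$F(x)=\{y\in Y\mid f_n(y)\ge g_n(x)\text{ for all }n\}.$$
For $x\in X_0\cap\mathbb B$, the finite sum $\sum_n\max\{g_n(x),0\}\,y_n$ belongs to $F(x)$ and has norm at most $\sup_n\|g_n\|$. Hence $\|F^{*+}\|^+<\infty$ by (3). On the other hand, any $y\in F(\bar x)$ would satisfy $n^2f_n(y)\ge n$ for all $n$, contrary to the pointwise boundedness of $A$. Thus $F(\bar x)=\emptyset$ and $\|F\|^-=\infty$, so $(X,Y)$ is not a duality pair. $\square$

Parts (a) and (c) identify the Banach domains for which completeness of the range is indispensable.

**Corollary 5.** *Assume CH and let $X$ be a Banach space. There is an incomplete normed space $Y$ such that (2) holds for every closed sublinear $F:X\rightrightarrows Y$ if and only if $X$ has no separable quotient.*

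We do not know whether this equivalence holds without CH. One may also ask whether the domain in (b) can be replaced by a Banach space in ZFC. The preprint [10] proves that every infinite-dimensional Banach space has a separable quotient if $\mathfrak c$ is real-valued measurable. It also proves that CH yields a Banach space of density $\aleph_1$ with no separable quotient. Granting these two results, the question is undecidable.

**Corollary 6.** *Consider the statement: for every infinite-dimensional Banach space $X$ and every normed space $Y$, the pair $(X,Y)$ is a duality pair if and only if $Y$ is complete. If ZFC with a measurable cardinal is consistent, this statement is independent of ZFC. Its restriction to spaces $X$ of density at most $\aleph_1$ is independent of ZFC provided only that ZFC is consistent.*

*Proof.* Under CH, the example in [10] and Theorem 1(c) refute both statements. If $\mathfrak c$ is real-valued measurable, which is consistent relative to a measurable cardinal, then [10] and Theorem 1(a) prove the unrestricted statement. For the restricted one, assume Martin's axiom and $\mathfrak c>\aleph_1$. The bounding number $\mathfrak b$ then exceeds $\aleph_1$. Every infinite-dimensional Banach space of density less than $\mathfrak b$ has a separable quotient [13], so Theorem 1(a) applies. $\square$

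The counterexample in Step 2 has a linear graph, whereas the one in Step 8 is defined by inequalities. This difference cannot be avoided. Let $X$ be an infinite-dimensional Banach space without a separable quotient, and let $Y=c_{00}$. Suppose that $\operatorname{gph}F$ is a closed linear subspace and $\|F^{*+}\|^+<\infty$. The subspace $M=F^{-1}(0)$ is closed, and $(\operatorname{dom}F)/M$ is a dense subspace of $X/M$ of at most countable dimension. Hence $X/M$ is finite-dimensional and $\operatorname{dom}F=X$. It follows that $F$ has a bounded linear selection, so $\|F\|^-<\infty$. By Step 1, (2) therefore holds for every closed $F:X\rightrightarrows c_{00}$ with linear graph. Yet $(X,c_{00})$ is not a duality pair, by Theorem 1(d).

Finally, [1, Corollary 5] is stated for an arbitrary normed space $Y$, and in that form it would conflict with Theorem 1(a). Its proof uses the completeness of $Y$, and the example with $c_0$ and $c_{00}$ in [1] already shows that this assumption has to be added.
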